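\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\psh}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Bias of the Fréchet Mean in Quotient Space\\ and Approximate Symmetries of the Template}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the size of the error made when a template is estimated by the Fréchet mean in quotient space, for an isometric action and a Gaussian noise of level $\sigma$. Devilliers, Pennec and Allassonnière proved that this consistency bias equals $\sigma K$ up to twice the norm of the template, which is informative only when the noise drowns the template. We show that the same formula holds at every noise level, provided that $K$ is computed over the transformations which move the template by less than the noise. The error term then involves the doubling dimension of the orbit in place of the norm of the template. For shifts of signals or images with a noise $s$ per pixel, with $n$ such transformations and a bounded dimension, the squared bias is $s^2(2\log n-\log\log n+O(1))$. Its leading term is already seen with as many observations as pixels, and it consists of details which a slight blur removes. As an application, when a template of bounded variation is sampled on finer and finer grids, its bias stays bounded if and only if it is discontinuous.
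\end{abstract}
\newpage
\tableofcontents

\section{Introduction}
Averaging registered observations is the usual way to build a template in signal processing, shape analysis and computational anatomy. The result is a Fréchet mean in a quotient space, and it misses the true template even with infinitely many observations~\cite{AAT,BC,MHP,DATP}. The size of this error has been determined when the noise tends to zero~\cite{MHP} and when it tends to infinity~\cite{DPA}. Signals and images are often in neither situation: the noise on a pixel is comparable to the signal on that pixel, and there are many pixels. This article deals with the range between the two limits.

\textbf{Notation:} $H$ is a separable Hilbert space, on which a compact metrizable group $G$, with identity $e$, acts continuously by linear isometries. The orbit of $x$ is $[x]$. The letter $C$ stands for a universal constant, which may change from line to line. The Shannon entropy of a discrete random variable $W$ is $\Ent(W)$. We write $\mu(n)$ for the expected maximum of $n$ independent standard Gaussian variables. Its classical expansion~\cite[Section~28.6]{Cra} gives, for all $n\geq1$,
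\begin{equation}
|\mu(n)^2-\Theta(\log n)|\leq C,\qquad\text{where }\Theta(\ell)=2\ell-\log(1+\ell).
\label{mu}
\end{equation}

\textbf{The generative model} is that of~\cite{DPA}: $Y=\phi\cdot t_0+\sigma\epsilon$, where $t_0$ is the template, $\phi\in G$ is independent of $\epsilon$, and $\E\|\epsilon\|^2=1$. We assume that $\epsilon$ is a centered Gaussian variable whose law is invariant under $G$. The noise level in a single direction is $s$, defined by
\[
s^2=\sigma^2\sup_{\|v\|=1}\E\psh{v}{\epsilon}^2 .
\]
For a white noise on $N$ pixels, $s=\sigma/\sqrt N$ is the standard deviation on one pixel.

\textbf{Fréchet mean and consistency bias:} with $d_Q([x],[y])=\min_g\|x-g\cdot y\|$, the variance is $F(x)=\E\, d_Q^2([x],[Y])$. A Fréchet mean is the orbit of a minimizer $m_\star$ of $F$, and its consistency bias is $CB=d_Q([t_0],[m_\star])$. We assume that a minimizer exists, which is automatic in finite dimension. Our statements hold for each minimizer. Devilliers, Pennec and Allassonnière~\cite{DPA} proved that
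\begin{equation}
|CB-\sigma K|\leq2\|t_0\|,\qquad K=\sup_{\|v\|=1}\E\sup_{g\in G}\psh{g\cdot v}{\epsilon}.
\label{dpa}
\end{equation}
For the circular shifts of a function sampled on $N$ points, $\sigma K$ is close to $s\sqrt{2\log N}$, whereas $\|t_0\|$ is of order $\sqrt N$. So~\eqref{dpa} does not locate the bias unless $s$ is very large.

The same article reports two experiments with $N=64$ and $\sigma=10$. For a step function the error is visible at the jumps, which are read as its main source, and it equals $0.11\sigma$. For a continuous template it equals $0.25\sigma$, more than twice as much.

\textbf{Questions:}
\begin{itemize}
\item At a given noise level, which feature of the template sets the size of the bias?
\item Does a discontinuity increase the bias, or does it reduce it?
\end{itemize}

\textbf{Contribution:} we show that the bias comes from the approximate symmetries of the template, that is, from the transformations which move it by less than the noise. When the supremum in~\eqref{dpa} is restricted to them, the norm of the template disappears from the error term. For shifts, this gives the squared bias up to $O(s^2)$, uniformly in the noise level and in the number of pixels, as long as the dimension of the orbit is bounded. A jump leaves few approximate symmetries, and for this reason it reduces the bias.

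Section~\ref{sec:main} states the two main theorems. Section~\ref{sec:any} gives coarser bounds which do not involve the dimension of the orbit. Section~\ref{sec:signals} applies both to discretized signals.

\section{Size of the Consistency Bias}
\label{sec:main}
The main theorem uses two notions. The first is the set of approximate symmetries of the template:
\[
S_\rho=\{g\in G:\ \|g\cdot t_0-t_0\|\leq\rho\}=S_\rho^{-1}.
\]
The second is the doubling dimension of its orbit. We fix a number $\delta\geq1$ such that every closed ball of the metric space $[t_0]$ is covered by at most $2^\delta$ closed balls of $[t_0]$ with half the radius. Such a number always exists in finite dimension. It does not depend on the amplitude of the template, and for a step function or a smooth function it does not grow with the number of pixels (Section~\ref{sec:signals}). We set
\[
S=S_{s\sqrt\delta},\qquad K_S=\sup_{\|v\|=1}\E\sup_{g\in S}\psh{g\cdot v}{\epsilon},\qquad Bx=\frac1{|S|}\int_S g\cdot x\,dg,
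\]
where $dg$ is the Haar measure (the counting measure if $G$ is finite) and $|S|>0$ is the measure of $S$. The operator $B$ is a blur which moves $t_0$ by at most $s\sqrt\delta$.

\begin{theorem}
\label{th1}
Let $\Delta=s\sqrt{\delta\log(2+\sigma K_S/s)}$. At every noise level,
\begin{equation}
\sigma K_S-Cs\sqrt\delta\ \leq\ CB\ \leq\ \sigma K_S+C\Delta .
\label{loc}
\end{equation}
Moreover, the Fréchet mean has a representative $m_\star$ such that
\[
\|Bm_\star-t_0\|^2\leq C\Delta(\sigma K_S+\Delta).
\]
\end{theorem}

Thus, if $\delta$ is bounded and $\sigma K_S/s\to\infty$, then $CB\sim\sigma K_S$, and the error left after the blur is $o(CB)$. When $s\sqrt\delta\geq2\|t_0\|$ we have $S=G$, and $K_S$ is the constant $K$ of~\eqref{dpa}.

The result is more precise for a group which permutes the pixels, provided that some pixel is moved by every $g\neq e$. This includes circular shifts in any dimension.

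\begin{theorem}
\label{th2}
Let the noise be white on $H=\R^N$. Suppose that $G$ is finite and that the family $(g\cdot v)_{g\in G}$ is orthonormal for some $v$. Let $n$ be the number of elements of $S$. Then:
\begin{enumerate}
\item[(i)] $\big|CB^2-s^2\big(2\log n-\log(1+\log n)\big)\big|\leq C\delta s^2$.
\item[(ii)] The Fréchet mean has a representative such that $\|Bm_\star-t_0\|\leq Cs\sqrt\delta$.
\item[(iii)] Let $\hat m$ be a measurable minimizer of the empirical variance of $I\geq1$ independent observations, and let $EB=d_Q([t_0],[\hat m])$. Then
\[
\Big|\sqrt{\E(EB^2)}-s\sqrt{2\log n}\Big|\leq C\Big(s\sqrt\delta+\frac{\sigma}{\sqrt I}\Big).
\]
\end{enumerate}
\end{theorem}

By~\eqref{mu}, statement (i) says that the template has the bias which a null template would have under a group with $n$ elements. The order $\delta s^2$ of the error cannot be improved (Subsection~\ref{sub:lower}). Statement (ii) gives a precise form to the observation that the estimate looks more detailed than the truth, made in~\cite{DPA} and familiar in electron microscopy~\cite{SG}. Statement (iii) shows that $I\geq N$ observations are enough to see the leading term.

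Let us compare this with earlier work. The bounds in~\cite{DATP,DPA} allow more general noises, but they leave the order of the bias undetermined for a fixed $s$ and a large $N$. The expansion in~\cite{MHP} concerns a fixed action with $\sigma\to0$, and it is driven by the curvature of the orbit, which plays no role for a finite group. The recent articles~\cite{BHB,YL} analyze a single registration of pure noise, or of a weak signal, on a prescribed reference. The amplitude $s\sqrt{2\log N}$ found in~\cite{BHB} corresponds to our case $n=N$. For circular shifts, the simplex mean width theorem~\cite{Mul} gives the exact value $K=\mu(N)/\sqrt{N-1}$, which settles the null template. We know of no earlier result giving the leading term between the two limiting regimes.

Both theorems are proved in Appendix~\ref{app}, along the following lines:
\begin{itemize}
\item Among all the ways of transforming the data, registration on the Fréchet mean gives the average with the largest norm. This average is the sum of a blurred template and of an average of the noise.
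\item Choosing transformations in $S$ so as to align the noise adds $\sigma^2K_S^2$ to the squared norm, and blurring the template costs at most $\delta s^2$. Registration on the template gains only $O(\delta s^2)$ in variance. This gives the lower bound.
\item Going further than $S$ has a quadratic cost, while the additional gain is controlled by an entropy which grows only logarithmically. This gives the upper bound.
\end{itemize}
The idea of bounding a selection bias by the entropy of the selection comes from Russo and Zou~\cite{RZ}, and its combination with chaining from Asadi, Abbe and Verdú~\cite{AAV}.

\section{Bounds for an Arbitrary Template}
\label{sec:any}
In the proofs of this section and of the appendix we rescale so that $s=1$, and we write $t=t_0$ and $m=m_\star$. By invariance of the noise we may replace $Y$ by $\phi^{-1}\cdot Y$. Thus $Y=t+Z$, where $Z$ is centered Gaussian and $\E\psh{v}{Z}^2\leq\|v\|^2$.

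\subsection{The Fréchet Mean is the Longest Average of Transformed Data}
We call \emph{rule} any random element $g$ of $G$, which may depend on $Z$. To a rule we attach
\[
\bar t=\E(g\cdot t),\qquad \bar z=\E(g\cdot Z),\qquad V=\E\|g\cdot t-\bar t\|^2=\|t\|^2-\|\bar t\|^2 .
\]
If $g'$ is a copy of $g$ independent of $(g,Z)$, then the rule $k=g^{-1}g'$ satisfies
\begin{equation}
\E\|k\cdot t-t\|^2=2V,\qquad \E\psh{k\cdot t}{Z}=\psh{\bar t}{\bar z}.
\label{copy}
\end{equation}
Since $G$ is compact, a transformation which registers $Y$ on a given point can be chosen measurably, and is then a rule. The next proposition restates the computation behind the max-max algorithm~\cite{AAT,DPA}; see also~\cite[Theorem~2.1]{MNW}.

\begin{proposition}
\label{basic}
For every rule $k$ we have $\|\E(k\cdot Y)\|\leq\|m\|$. If $g$ registers $Y$ on $m$, then $m=\bar t+\bar z$, $F(m)=\E\|Y\|^2-\|m\|^2$, and
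\begin{gather}
\|m\|^2-\|t\|^2=\|\bar z\|^2-V+2\psh{\bar t}{\bar z},\label{energy}\\
F(t)-F(m)\leq CB^2\leq\|\bar z\|^2+V.\label{sandwich}
\end{gather}
This holds for any law of $Z$ with a finite second moment.
\end{proposition}

\begin{proof}
For every rule $k$ and every $x$,
\begin{equation}
F(x)\leq\E\|x-k\cdot Y\|^2=\|x-\E(k\cdot Y)\|^2+\E\|Y\|^2-\|\E(k\cdot Y)\|^2,
\label{decomp}
\end{equation}
with equality if $k$ registers $Y$ on $x$. Taking $x=\E(k\cdot Y)$ gives $F(m)\leq\E\|Y\|^2-\|\E(k\cdot Y)\|^2$. Comparing with the equality for $x=m$ and $k=g$, we get $m=\E(g\cdot Y)$, the value of $F(m)$, and the first claim. Expanding $\|\bar t+\bar z\|^2$ gives~\eqref{energy}.

With $k=g$, \eqref{decomp} reads $F(x)\leq F(m)+\|x-m\|^2$. Applying it to the point of $[t]$ closest to $m$ gives the left side of~\eqref{sandwich}. Finally, $CB^2\leq\E\|m-g\cdot t\|^2=\|\bar z\|^2+V$.
\end{proof}

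We shall use Gaussian concentration~\cite[Theorem~5.5]{BLM}: an $L$-Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\log\E \exp(\lambda(\psi-\E\psi))\leq\lambda^2L^2/2$ for all real $\lambda$. By approximation with finite sets, this applies with $L=1$ to $M=\sup_{u\in U}\psh{u}{Z}$, for any set $U$ of unit vectors.

\begin{lemma}
\label{cond}
If $A$ is an event of probability $\exp(-\ell)$, then
\[
\E(M\mid A)\leq\E M+\sqrt{2\ell},\qquad \|\E(Z\mid A)\|^2\leq\min\big(2\ell,\ \Theta(\ell+4)\big).
\]
In particular, $\E\|\E(Z\mid W)\|^2\leq2\Ent(W)$ for every discrete variable $W$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\lambda\E(M-\E M\mid A)\leq\ell+\lambda^2/2$ for $\lambda>0$. Optimizing in $\lambda$ gives the first bound, and taking for $U$ a single vector gives the bound $2\ell$.

Next, for a standard Gaussian variable $\xi$ and $x>0$,
\[
\E(\xi\mid A)\leq x+\exp(\ell)\,\E(\xi-x)^+\leq x+x^{-2}\exp(\ell-x^2/2).
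\]
Take $x^2=1+\Theta(\ell)\geq1+\ell$. The exponential is at most $\sqrt{1+\ell}\leq x$, so the right side is at most $x+1/x$. Its square is at most $\Theta(\ell)+4\leq\Theta(\ell+4)$, because $1\leq\Theta'\leq2$. We conclude by writing $\psh uZ=c\,\xi$ with $0\leq c\leq1$, for each unit vector $u$.
\end{proof}

\subsection{Few Approximate Symmetries Give a Small Bias}
\begin{proposition}
\label{upper}
If $G$ is finite, then for every template
\[
CB^2\leq110\,s^2\log\sum_{a\in G}\exp\Big(-\frac{\|a\cdot t_0-t_0\|^2}{50s^2}\Big).
\]
\end{proposition}

\begin{proof}
Let $\Lambda$ be this logarithm. Let $g$ register $Y$ on $m$, let $k$ be as in~\eqref{copy}, and let $h=\Ent(k)$. Gibbs' inequality gives $h\leq\Lambda+V/25$.

Since $\Ent(g)=\Ent(k\mid g)\leq h$, Lemma~\ref{cond} gives $\|\bar z\|^2\leq\E\|\E(Z\mid g)\|^2\leq2h$. It also gives
\[
\psh{\bar t}{\bar z}=\E\psh{k\cdot t-t}{\E(Z\mid k)}\leq2\sqrt{Vh}.
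\]
The constant rule shows that $\|m\|\geq\|t\|$. So~\eqref{energy} yields $V\leq2h+4\sqrt{Vh}\leq V/2+10h$. Hence $V\leq20h$ and $h\leq5\Lambda$, and by~\eqref{sandwich}, $CB^2\leq22h\leq110\Lambda$.
\end{proof}

\subsection{Many Approximate Symmetries Give a Large Bias}
\label{sub:lower}
\begin{proposition}
\label{lower}
Let $G=\Z/N\Z$ act on $\R^N$ by circular shifts, with $N\geq2$ and a white noise. For every template and every $\rho\geq0$,
\[
CB\geq\Big(1-4\sqrt{\tfrac{\log N}{N}}\Big)\,s\,\mu(|S_\rho|)-\rho .
\]
\end{proposition}

\begin{proof}
Let $R$ be the result of registering $Y$ on $t$. Put $T=\E R$ and $\Gamma=F(t)-F(m)$. By~\eqref{decomp} and~\eqref{sandwich}, $\|T-t\|^2\leq\Gamma\leq CB^2$.

Let $\lambda=\min_{a\neq e}\|Y-a\cdot Y\|/\sqrt{2N}$. Each $\|Y-a\cdot Y\|$ is a $2$-Lipschitz function of $Z$ with second moment at least $2N$, so its mean is at least $\sqrt{2N}-2$. By concentration, the mean of the minimum is at least $\sqrt{2N}-2-2\sqrt{2\log N}$. Hence $\E\lambda\geq1-4\sqrt{\log N/N}$.

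We perturb the template at random. Let $\beta=\mu(|S_\rho|)\,\E\lambda$, and let $v$ be an independent centered Gaussian vector with covariance $\mathrm{Id}/N$. Given $Y$, the variables $\psh{t+\beta v}{a\cdot R}$, $a\in S_\rho$, are jointly Gaussian, and their differences have variance at least $2\beta^2\lambda^2$. The Sudakov--Fernique inequality~\cite[Theorem~2.2.3]{AT} states that, of two Gaussian vectors with the same mean, the one whose differences all have larger variances has the larger expected maximum. With independent standard Gaussian variables $\xi_a$, it gives
\[
\E\max_{a\in S_\rho}\psh{t+\beta v}{a\cdot R}\geq\E\max_{a\in S_\rho}\big(\psh{t}{a\cdot R}+\beta\lambda\xi_a\big)\geq\psh{t_\rho}{T}+\beta^2 .
\]
Here $t_\rho$ is the average of $a^{-1}\cdot t$ over $S_\rho$, and the last step uses the $a$ which maximizes $\xi_a$. Therefore
\[
F(m)\leq\E F(t+\beta v)\leq F(t)+2\psh{t-t_\rho}{T}-\beta^2 .
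\]
Now $2\psh{t-t_\rho}{t}\leq\rho^2$ and $\|t-t_\rho\|\leq\rho$. So $\beta^2\leq\Gamma+\rho^2+2\rho\sqrt\Gamma\leq(CB+\rho)^2$.
\end{proof}

This shows that the error term in Theorem~\ref{th2}(i) has the right order. Take for $t_0$ a single spike, whose $N$ shifts are at mutual distance $\rho=1.1\,s\sqrt{\log_2N}$. Then $\delta=\log_2N$ and $n=1$, so the main term vanishes. Since $1.1/\sqrt{\log2}<\sqrt2$, Proposition~\ref{lower} shows that $CB^2/(\delta s^2)$ stays away from zero as $N\to\infty$.

\section{Application to Discretized Signals}
\label{sec:signals}
We now take the setting of the experiments of~\cite{DPA}: circular shifts on $\R^N$ with a white noise. Theorem~\ref{th2} and~\eqref{dpa}, applied to the null template, give $\sigma K\sim s\sqrt{2\log N}$. We write $|k|$ for the distance from $k$ to $N\Z$.

\begin{proposition}
\label{holder}
Let $A\geq1$ and $0<\alpha\leq1$. Suppose that for every shift $k$,
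\begin{equation}
A^{-1}\sqrt N\,(|k|/N)^\alpha\leq\|k\cdot t_0-t_0\|\leq A\sqrt N\,(|k|/N)^\alpha .
\label{alpha}
\end{equation}
Then for every $s>0$,
\[
CB^2=s^2\big(\Theta(\log n_\star)+O(1)\big),\qquad n_\star=\min\big(N,\ 1+N(s^2/N)^{1/(2\alpha)}\big),
\]
where the bound in $O(1)$ depends only on $A$ and $\alpha$.
\end{proposition}

\begin{proof}
By~\eqref{alpha}, a ball of radius $r$ of the orbit contains the shifts of its center by at most $x=N(r/(A\sqrt N))^{1/\alpha}$. A ball of radius $2r$ contains only shifts by at most $qx$, where $q=(2A^2)^{1/\alpha}$. Cutting $[-qx,qx]$ into intervals of length at most $x$, we see that we can take $2^\delta=\lceil2q\rceil$. By~\eqref{alpha} again, $\log n-\log n_\star$ is bounded. Since $\Theta$ is Lipschitz, Theorem~\ref{th2} gives the result.
\end{proof}

\subsection{Bias of a step function}
Let $t_0$ be the indicator of $L$ consecutive pixels, with $N/4\leq L\leq N/2$. Then $\|k\cdot t_0-t_0\|^2=2\min(|k|,L)$, so~\eqref{alpha} holds with $\alpha=1/2$ and $A=\sqrt2$. Therefore
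\[
CB^2=s^2\big(\Theta(\log\min(N,1+s^2))+O(1)\big).
\]
For a fixed $s$ the bias is bounded, and $CB/(\sigma K)\to0$ as $N\to\infty$. For $1\ll s\leq\sqrt N$ we have $CB\sim2s\sqrt{\log s}$. The bias thus grows faster than linearly in the noise level until it joins the linear regime of~\eqref{dpa}.

\subsection{Bias of a continuous template}
Let $t_0=(f(j/N))_j$, where $f$ is of class $C^1$ and has smallest period $1$. The function $(f(x+y)-f(x))/y$ extends continuously to $y=0$. The integral of its square over $x\in[0,1]$ is positive for $|y|\leq1/2$, and the Riemann sums converge uniformly in $y$. So~\eqref{alpha} holds with $\alpha=1$ for large $N$. For a fixed $s$ we get
\[
CB^2=s^2\big(\log N-\log\log N+O(1)\big),\qquad \frac{CB}{\sigma K}\longrightarrow\frac1{\sqrt2}.
\]
This limit depends neither on $f$ nor on $s$.

Cusps give all the intermediate limits. Let $f(x)=|x|^\beta$ on $[-1/2,1/2]$, with $0<\beta<1/2$. The sum $\sum_j(|j+k|^\beta-|j|^\beta)^2$ is of order $|k|^{2\beta+1}$. Indeed, each term is at most $|k|^{2\beta}$, those with $|j|\leq|k|/3$ are of this order, and those with $|j|>2|k|$ are $O(|k|^2|j|^{2\beta-2})$. So~\eqref{alpha} holds with $\alpha=\beta+1/2$, and $CB/(\sigma K)\to\sqrt{2\beta/(2\beta+1)}$.

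The leading term for a smooth template persists with shifts by fractions of a pixel. For odd $N$, identify $\R^N$ with the trigonometric polynomials of degree less than $N/2$, on which $G=\R/\Z$ acts isometrically. Let $f$ be a fixed trigonometric polynomial with smallest period $1$. Then $\delta$ is bounded, and $S$ lies between two arcs of length of order $1/\sqrt N$. The integer shifts in $S$ give $\sigma K_S\geq s\sqrt{\log N}-O(1)$. Conversely, cover $S$ by $O(\sqrt N)$ arcs of length $1/N$. Differentiation has norm at most $\pi N$, so on each arc the expected supremum of $\psh{g\cdot v}{\sigma\epsilon}$ is at most $\pi s$. Conditioning on the arc which contains the maximum, Lemma~\ref{cond} gives $\sigma K_S\leq s\sqrt{\log N}+O(1)$. By Theorem~\ref{th1}, $CB\sim s\sqrt{\log N}$ again.

\subsection{Does a discontinuity increase the bias or reduce it?}
The bounds of Section~\ref{sec:any} answer this question with no assumption on $\delta$.

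\begin{theorem}
Let $f$ be $1$-periodic, right-continuous and of bounded variation over a period. Let $t_0=(f(j/N))_j$, and fix $s>0$. As $N\to\infty$, the consistency bias tends to infinity if $f$ is continuous, and stays bounded otherwise.
\end{theorem}

\begin{proof}
Suppose that $f$ is continuous. Then $d_N^2=\sum_j(f(\frac{j+1}N)-f(\frac jN))^2$ is at most the variation of $f$ times the largest increment, so $d_N\to0$. A shift by $k$ moves $t_0$ by at most $|k|d_N$. Hence $|S_1|\to\infty$, and Proposition~\ref{lower} with $\rho=1$ gives $CB\to\infty$.

Suppose that $f$ has a jump of height $a>0$ at $x_0$. Choose $0<\eta<1/2$ such that $|f(y)-f(x)|\geq a/2$ whenever $x_0-\eta\leq x<x_0\leq y\leq x_0+\eta$. A shift with $|k|\leq\eta N$ carries $|k|$ pixels across the jump, so $\|k\cdot t_0-t_0\|^2\geq|k|a^2/4$. Two elements of $S_\rho$ in the same arc of length $\eta N$ thus differ by at most $16\rho^2/a^2$. Hence $|S_\rho|\leq\lceil1/\eta\rceil(1+16\rho^2/a^2)$. The sum in Proposition~\ref{upper} equals
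\[
\int_0^\infty|S_{s\sqrt{50u}}|\exp(-u)\,du\leq\lceil1/\eta\rceil(1+800s^2/a^2),
\]
and this bound does not depend on $N$.
\end{proof}

\section{Discussion and Conclusion}
The Fréchet mean uses whatever freedom the template leaves in the registration to align the noise, and the size of the bias measures this freedom. In the experiments of~\cite{DPA} the two errors are about $0.88s$ and $2.0s$, close to $s\mu(3)$ and $s\mu(27)$. This is consistent with a step function having few approximate symmetries and a continuous template having many. Our constants are too large for this comparison to be more than qualitative. Note also that $\|t_0\|$ is of order $\sqrt N$ in the examples above, so that for a fixed $s$ the relative error $CB/\|t_0\|$ tends to zero even when $CB$ diverges.

Theorems~\ref{th1} and~\ref{th2} identify the leading term only when it is large compared with $s\sqrt\delta$. Below this level they are upper bounds. In particular, they do not describe the profile of the overshoot near a jump. They concern global minimizers, whereas the max-max algorithm may stop at a local one.

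Two questions remain open. We do not know whether the logarithm in Theorem~\ref{th1} is needed. Moreover, the blur $B$ depends on the unknown template. For shifts it depends only on its power spectrum, which can be estimated without any registration, and it would be useful to know what is lost by using this estimate.

\appendix
\section{Proof of Theorems~\ref{th1} and~\ref{th2}}
\label{app}
We keep the conventions of Section~\ref{sec:any}, so that $s=1$ and $S=S_{\sqrt\delta}$. We set $\kappa=\sigma K_S$. Since $S=S^{-1}$,
\[
\kappa=\sup_{\|v\|=1}\E\sup_{a\in S}\psh{v}{a\cdot Z}.
\]

\subsection{Two consequences of the doubling property}
For each $r>0$, fix a maximal family of points $a_i\cdot t$ of the orbit at mutual distances greater than $r$. It is finite by compactness. For $k\in G$, let $c_r(k)$ be the first index $i$ such that $\|k\cdot t-a_i\cdot t\|\leq r$. The cell $\{c_r=i\}$ is contained in $a_iS_r$.

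\begin{lemma}
\label{chain}
Let $k$ be a rule with $\E\|k\cdot t-t\|^2\leq R^2$. Then
\[
\Ent(c_r(k))\leq C\delta\log(2+R/r),\qquad \E\psh{k\cdot t}{Z}\leq C\sqrt\delta\,R .
\]
\end{lemma}

\begin{proof}
Let $J$ be the least integer $j\geq0$ such that $\|k\cdot t-t\|\leq2^jr$. By Jensen's inequality, $\E J\leq1+\log_2(1+R/r)$. Gibbs' inequality with the weights $2^{-j-1}$ gives $\Ent(J)\leq(\E J+1)\log2$.

If $J=j$, the point $a_{c_r(k)}\cdot t$ lies within $2^{j+1}r$ of $t$. This ball is covered by at most $2^{\delta(j+2)}$ balls of radius $r/2$, each of which contains at most one point of the family. So $\Ent(c_r(k)\mid J)\leq\delta(\E J+2)\log2$, and the first bound follows.

For the second bound we may assume that $R>0$. Let $x_{-1}=t$, and for $j\geq0$ let $x_j$ be the point attached to $k$ in the family of scale $2^{-j}R$. Then $x_j\to k\cdot t$ uniformly, and $x_j-x_{j-1}$ has $L^2$ norm at most $3\times2^{-j}R$. By the first bound, $W_j=(x_{j-1},x_j)$ has entropy at most $C\delta(j+1)$. Lemma~\ref{cond} gives
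\[
\E\psh{k\cdot t}{Z}=\sum_{j\geq0}\E\psh{x_j-x_{j-1}}{\E(Z\mid W_j)}\leq C\sqrt\delta\,R\sum_{j\geq0}2^{-j}\sqrt{j+1}.\qedhere
\]
\end{proof}

From now on, $c$ and $a_i$ refer to the scale $r=\sqrt\delta$.

\subsection{Lower bounds}
Fix a unit vector $v$, and let $\gamma(z)$ be a measurable maximizer of $a\mapsto\psh{v}{a\cdot z}$ over $S$. Let $\bar t$, $\bar z$ and $V$ be attached to the rule $\gamma(Z)$. Then $V\leq\delta$ and $\|\bar z\|\geq\E\sup_{a\in S}\psh{v}{a\cdot Z}$.

Since $Z$ is symmetric, the rules $\gamma(Z)$ and $\gamma(-Z)$ give the averages $\bar t+\bar z$ and $\bar t-\bar z$. By Proposition~\ref{basic} and the parallelogram identity, $\|m\|^2\geq\|\bar t\|^2+\|\bar z\|^2$. Taking the supremum over $v$, we get
\begin{equation}
\|m\|^2-\|t\|^2\geq\kappa^2-\delta .
\label{gain}
\end{equation}

Now let $k$ minimize $\|k\cdot t-Y\|$, and let $R^2=\E\|k\cdot t-t\|^2$. By Lemma~\ref{chain},
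\[
F(t)=\E\|Z\|^2+R^2-2\E\psh{k\cdot t}{Z}\geq\E\|Z\|^2-C\delta .
\]
On the other hand, $F(m)=\E\|Z\|^2+\|t\|^2-\|m\|^2$. With~\eqref{sandwich} and~\eqref{gain} this gives
\begin{equation}
CB^2\geq F(t)-F(m)\geq\kappa^2-C\delta,
\label{low}
\end{equation}
which implies the lower bound in~\eqref{loc}.

Under the assumptions of Theorem~\ref{th2}, a vector with an orthonormal orbit shows that $\kappa\geq\mu(n)$. By~\eqref{mu},
\begin{equation}
\kappa^2\geq\Theta(\log n)-C,
\label{kappa}
\end{equation}
and~\eqref{low} gives the lower bound in (i).

\subsection{Upper bounds}
Let $g$ register $Y$ on $m$, and let $\bar t$, $\bar z$ and $V$ now be attached to $g$. By~\eqref{copy}, there is a fixed $a\in G$ such that $\E\|g\cdot t-a\cdot t\|^2\leq2V$. Replacing $(m,g)$ by $(a^{-1}\cdot m,a^{-1}g)$, we may assume that $\E\|g\cdot t-t\|^2\leq2V$. This is the representative used in both theorems. By Lemma~\ref{chain}, $h=\Ent(c(g))$ satisfies
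\begin{equation}
h\leq C\delta\log(2+V/\delta),\qquad\text{hence}\qquad h\leq V/16+C\delta .
\label{h}
\end{equation}
By~\eqref{copy} and the same lemma, $2\psh{\bar t}{\bar z}\leq C\sqrt{\delta V}\leq V/2+C\delta$. Combining this with~\eqref{energy} and~\eqref{gain}, we obtain
\begin{equation}
V\leq2(\|\bar z\|^2-\kappa^2)+C\delta .
\label{V}
\end{equation}
It remains to bound $\|\bar z\|$ in terms of $h$.

\emph{Theorem~\ref{th1}.} Let $u$ be a unit vector. On the event $c(g)=i$, the variable $\psh{u}{g\cdot Z}$ is at most $M_i=\sup_{a\in S}\psh{a_i^{-1}\cdot u}{a\cdot Z}$, and $\E M_i\leq\kappa$. We apply Lemma~\ref{cond} to each of these events, average with Jensen's inequality, and take the supremum over $u$. This gives $\|\bar z\|\leq\kappa+\sqrt{2h}$, and~\eqref{V} becomes
\[
V\leq C(\kappa\sqrt h+h+\delta).
\]
By~\eqref{h}, $x=2+V/\delta$ satisfies $x\leq C(1+\kappa)\log x\leq C(1+\kappa)\sqrt x$. So $x\leq C(1+\kappa)^2$. It follows that $h\leq C\Delta^2$, and then that
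\begin{equation}
V\leq C\Delta(\kappa+\Delta).
\label{V1}
\end{equation}
By~\eqref{sandwich}, $CB^2\leq\kappa^2+C\Delta(\kappa+\Delta)$, which gives the upper bound in~\eqref{loc}.

\emph{Theorem~\ref{th2}.} Each cell has at most $n$ elements, so $\Ent(g)\leq\log n+h$. The function $\sqrt\Theta$ is concave, because the condition $2\Theta\Theta''\leq(\Theta')^2$ reads $2\Theta(\ell)\leq(1+2\ell)^2$. By Lemma~\ref{cond} and Jensen's inequality,
\[
\|\bar z\|^2\leq\big(\E\|\E(Z\mid g)\|\big)^2\leq\Theta(\Ent(g)+4)\leq\Theta(\log n)+2h+8 .
\]
With~\eqref{kappa} and~\eqref{V}, this gives $V\leq4h+C\delta$. By~\eqref{h},
\begin{equation}
V\leq C\delta,\qquad h\leq C\delta .
\label{V2}
\end{equation}
By~\eqref{sandwich}, $CB^2\leq\Theta(\log n)+C\delta$, which completes the proof of (i).

\subsection{Effect of the blur}
Let $\zeta$ be uniform on $S$ and independent of $(g,Z)$, and let $k=\zeta g$. Then
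\[
Bm-t=\E(k\cdot t-t)+\E(k\cdot Z),\qquad \E\|k\cdot t-t\|^2\leq4V+2\delta .
\]
Given $(g,Z)$, the variable $k$ is uniform on $Sg$, and $x\in Sg$ is equivalent to $g\in Sx$. So $k$ has density $p(x)/|S|$, where $p(x)=\P(g\in Sx)$. Moreover, the law of $Z$ given $k=x$ is its law given the event $g\in Sx$. By Lemma~\ref{cond},
\[
\|\E(k\cdot Z)\|^2\leq2\,\E\log(1/p(k)).
\]
Let $q_i=\P(c(k)=i)$. Each cell has measure at most $|S|$, so by Jensen's inequality
\[
\E\log\frac{q_{c(k)}}{p(k)}\leq\log\int_G\frac{q_{c(x)}}{|S|}\,dx\leq0 .
\]
Thus $\E\log(1/p(k))\leq\Ent(c(k))\leq C(V+\delta)$ by Lemma~\ref{chain}. We conclude that $\|Bm-t\|^2\leq C(V+\delta)$. With~\eqref{V1} this ends the proof of Theorem~\ref{th1}, and with~\eqref{V2} it proves (ii).

\subsection{Finite samples}
Write the sample as $Y_i=t+Z_i$. Let $F_I$ be its empirical variance, and let $g_i$ register $Y_i$ on $\hat m$. Proposition~\ref{basic} applies to the empirical law, with the random quantities
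\[
\bar t=\frac1I\sum_ig_i\cdot t,\qquad \bar z=\frac1I\sum_ig_i\cdot Z_i,\qquad V=\|t\|^2-\|\bar t\|^2 .
\]
As before, we choose the representative $\hat m$ so that $\frac1I\sum_i\|g_i\cdot t-t\|^2\leq2V$. Put $b=\sqrt{2\log n}$, $y=N/I$ and $w=\sqrt{\delta+y}$. By~\eqref{kappa}, $\kappa^2\geq b^2-C(b+1)$, and hence $\kappa\geq b-C$.

We have $\E F_I(t)=F(t)$ and $\E F_I(\hat m)\leq F(m)$. So~\eqref{sandwich} and~\eqref{low} give $\E(EB^2)\geq\kappa^2-C\delta$, which is enough for the lower bound in (iii). We also get $\E\|\hat m\|^2\geq\|m\|^2$.

Let $\iota$ and $\iota'$ be uniform indices, independent of each other and of the sample. The variable $Z_\iota$ has the law of $Z$. For $k=g_\iota^{-1}g_{\iota'}$ we have $\E\|k\cdot t-t\|^2=2\E V$ and $\E\psh{k\cdot t}{Z_\iota}=\E\psh{\bar t}{\bar z}$. We apply Lemma~\ref{chain} to $g_\iota$ and to $k$, take the expectation of~\eqref{energy}, and use~\eqref{gain}. With $h=\Ent(c(g_\iota))$, this gives the analogues of~\eqref{h} and~\eqref{V}:
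\begin{equation}
h\leq\E V/16+C\delta,\qquad \E V\leq2(\E\|\bar z\|^2-\kappa^2)+C\delta .
\label{emp}
\end{equation}

For fixed $(k_1,\dots,k_I)\in G^I$, the vector $\frac1I\sum_ik_i\cdot Z_i$ is centered Gaussian with covariance $\mathrm{Id}/I$. By concentration,
\[
X=\frac I2\Big(\Big(\Big\|\frac1I\sum_ik_i\cdot Z_i\Big\|-\sqrt y\Big)^+\Big)^2
\]
satisfies $\P(X>u)\leq\exp(-u)$. So if $\P(A)=\exp(-\ell)$, then $\E(X\mid A)\leq\ell+\exp(\ell)\,\E(X-\ell)^+\leq\ell+1$. We apply this to each value of $(g_1,\dots,g_I)$. By subadditivity and concavity of the entropy,
\[
\Ent(g_1,\dots,g_I)\leq I\Ent(g_\iota)\leq I(\log n+h).
\]
Hence
\[
\E\|\bar z\|^2\leq\big(\sqrt y+\sqrt{b^2+2h+2}\big)^2\leq b^2+4h+C(bw+w^2).
\]
With~\eqref{emp} we get $\E V\leq\E V/2+C(bw+w^2)$. So $\E V$ and $h$ are both at most $C(bw+w^2)$. Finally, by~\eqref{sandwich},
\[
\E(EB^2)\leq\E\|\bar z\|^2+\E V\leq(b+Cw)^2,
\]
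which is the upper bound in (iii). \qed

\end{document}
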